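# A Computational Lehmann–Scheffé Theorem under the Transnormal Model, Assuming Planted Clique Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a large correlation matrix can be regularized in polynomial time while staying accurate on every small set of variables. The data follow the transnormal model, the eigenvalues are bounded away from zero and infinity, and the dimension $p$ is proportional to the sample size $n$. For $n^{\alpha}\le s\le n^{1-\alpha}$, call an estimator *accurate* if its worst-case expected error, measured by the largest spectral norm of an $s\times s$ principal submatrix, is below $\min(1,s/\sqrt n)$ by a power of $n$.

Assuming the planted clique conjecture for polynomial-size circuits, we prove that the unregularized normal-score matrix is asymptotically best among all accurate polynomial-time rank-based estimators. This holds for Frobenius risk at every interior parameter, and for all convex Lipschitz spectral criteria at weakly sparse interior parameters. Without the time restriction the statement is false. Under the same conjecture, we determine the exact largest eigenvalue floor that an accurate polynomial-time estimator can enforce. We also show that, at weakly sparse interior parameters with proportionally many predictors and responses, the plug-in prediction intervals of every such positive definite estimator undercover. Their average coverage tends to zero when there are at least $n$ predictors.

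**Key Words:** Copula model; Completeness; Computational lower bound; Nearest correlation matrix; Normal scores; Prediction interval; Sparse spectral norm.

## 1 Introduction

Suppose that $x\in\mathbb R^p$ follows the transnormal model: for some strictly increasing functions $f=(f_1,\dots,f_p)$ and some correlation matrix $\Sigma$,

$$f(x)=(f_1(x_1),\dots,f_p(x_p))^\top\sim N_p(0,\Sigma).\tag{1}$$

Fan, Xue & Zou (2016) observed that conditional quantiles under (1) are explicit functions of $f$ and $\Sigma$. A single estimate of $\Sigma$ therefore serves many regression tasks. Their procedure estimates $\Sigma$ from ranks and regularizes the estimate so that its eigenvalues are at least a fixed $\epsilon>0$. One of their tools is a nearest correlation matrix projection, which at most doubles the largest entrywise error. Datta & Zou (2017) use a projection of the same kind for corrupted covariates.

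An estimate that serves many tasks should be accurate on every set of $s$ variables. Entrywise accuracy guarantees a spectral error of order $s\sqrt{\log p/n}$ on such sets. Unregularized rank correlation matrices achieve the much smaller order $\sqrt{s\log p/n}$ (Mitra & Zhang 2014, Barber & Kolar 2018, Zhao 2026). Regularization, for its part, is what makes the whole matrix usable when $p$ is comparable to $n$ (Ledoit & Wolf 2004, Bickel & Levina 2008, Karamikabir & Arashi 2026). Exhaustive search gives both benefits at once. We ask how much of the second benefit a polynomial-time method can obtain while keeping the first.

Under the planted clique conjecture, with $p/n\to\gamma\in(0,\infty)$, bounded spectrum and $n^\alpha\le s\le n^{1-\alpha}$, the answer is none, in the following senses.

1. The difference of two accurate polynomial-time estimators is asymptotically uncorrelated with every matrix polynomial in the latent sample covariance and bounded deterministic matrices (Theorem 1). This plays the role of completeness in the theory of Lehmann & Scheffé (1950), with polynomial running time in place of unbiasedness.
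2. The normal-score matrix is asymptotically best among accurate polynomial-time rank-based estimators. This holds for Frobenius risk at every interior parameter, and for every convex Lipschitz spectral criterion at weakly sparse interior parameters (Theorem 2).
3. The constraint $\Gamma\succeq\epsilon I$ has a sharp computational threshold $\epsilon_*$, given by an explicit formula. Below it the constraint leaves the rate unchanged. Above it the rate of the entrywise projection is optimal in polynomial time, up to a factor $n^{o(1)}$, for $s\le\sqrt n$ (Theorem 3).
4. At weakly sparse interior parameters, with proportionally many predictors and responses, plug-in prediction intervals from accurate polynomial-time rank-based estimators undercover by at least an explicit amount (Theorem 4).

The lower bounds also hold for estimators that are not rank-based when the data are Gaussian.

Computational lower bounds for covariance models began with sparse principal component detection (Berthet & Rigollet 2013). They were extended by Wang, Berthet & Samworth (2016), Gao, Ma & Zhou (2017) and Brennan & Bresler (2019). Those results concern rates for finding a sparse spike. They readily imply that an accurate polynomial-time estimator cannot converge to $I$ at a polynomial rate in spectral norm when $\Sigma=I$. They do not exclude shrinkage by a constant factor or an eigenvalue floor, and they do not give exact risks at each parameter. The efficiency theorem of Klaassen & Wellner (1997) for normal scores concerns regular estimators in fixed dimension. We assume no regularity.

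Our reduction uses the Gaussianization of Ma & Wu (2015) and the random rotation of Brennan, Bresler & Huleihel (2018). We amplify hardness by adding noise and removing a low-degree part, an idea due to Nagda & Raghavendra (2025). The new step is a chain of linked sparse spikes. It lets us read mixed derivatives of every fixed order off the bias of an estimator, and identify them with correlations against matrix polynomials.

Section 2 introduces the loss and the estimators. Section 3 states the results, and Section 4 evaluates the constants. The reduction and the proofs are in the appendices.

## 2 Covariance regularization: model and method

Let $x_1,\dots,x_n$ be independent observations from (1). Let $Z$ be the $n\times p$ matrix with rows $f(x_i)^\top$, and put $S=Z^\top Z/n$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\ell_1}$ for the spectral, Frobenius, entrywise maximum and maximum column sum norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Constants $c,C$ do not depend on $n$. The index $n$ may range over any infinite set of integers, so every result applies along subsequences.

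### 2.1 Accuracy on all small submodels

Let $\Theta(a,b)$ be the set of $p\times p$ correlation matrices with eigenvalues in $[a,b]$. Define

$$\|M\|_{(s)}=\max_{|J|\le s}\|M_{JJ}\|,\qquad \mathcal R_s(\Gamma)=\sup_{\Sigma\in\Theta(a,b),\,f}\mathbb E\|\Gamma-\Sigma\|_{(s)}.$$

An estimator $\Gamma$ is a possibly randomized symmetric matrix whose entries are bounded by a constant. Suppose that $\|\Gamma-\Sigma\|_{(s)}\le a/2$. Then every regression involving at most $s$ latent variables has its coefficient vector and residual variance estimated within $C\|\Gamma-\Sigma\|_{(s)}$.

We use the following conditions.

**(C1)** The numbers $0<a<1<b$ and $\alpha\in(0,1/2)$ are fixed, and $n^\alpha\le s\le n^{1-\alpha}$.

**(C2)** $p/n\to\gamma\in(0,\infty)$.

We call $\Gamma$ **accurate** if, for some $\nu>0$ and all large $n$,

$$\mathcal R_s(\Gamma)\le n^{-\nu}\min(1,s/\sqrt n).\tag{2}$$

A sequence $\Sigma=\Sigma_n$ is **interior** if it lies in $\Theta(a',b')$ for fixed $a<a'<1<b'<b$. A sequence of matrices $A$ is **weakly sparse** if $\|A\|=O(1)$ and $\|A\|_{\ell_1}+\|A^\top\|_{\ell_1}\le n^{o(1)}$. Within $\Theta(a,b)$, this includes the sparse class $\mathcal G_q$ of Fan, Xue & Zou (2016) with $q\le1$ and radius $n^{o(1)}$.

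### 2.2 The normal-score correlation matrix

Replace the observation of rank $r$ in each column by $\Phi^{-1}(r/(n+1))$, and scale each column to have squared length $n$. Call the result $\tilde Z$, and put $R=\tilde Z^\top\tilde Z/n$. Let $Z^\circ$ be $Z$ with its columns centered.

**Lemma 1.** *Assume (C1) and $cn\le p\le n^C$. The following hold uniformly over $\Theta(a,b)$ and $f$.*

*(i) There is a constant $C_1$ such that, for $2\le r\le n^{1-\alpha}$ and $\lambda_r=C_1\sqrt{r\log p/n}$,*
$$\Pr(\|R-\Sigma\|_{(r)}>\lambda_r)=O(p^{-2}).$$
*In particular $\mathcal R_s(R)\le C\sqrt{s\log p/n}$, so $R$ is accurate.*

*(ii) Under (C2), $\mathbb E\|R-S\|_F^2=O(\log^2n)$ and $\mathbb E\|\tilde Z-Z^\circ\|^4=O(n^{3/2}(\log\log n)^2)$.*

The lemma rests on Zhao (2026). Karamikabir & Arashi (2026) also study normal scores in spectral norm.

### 2.3 Regularized estimators

Define

$$\Gamma^{(r)}\in\arg\min\{\|\Gamma\|_{\ell_1}:\ \Gamma\in\Theta(a,b),\ \|\Gamma-R\|_{(r)}\le\lambda_r\},$$

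and set $\Gamma^{(r)}=I$ if the constraints are infeasible. For $r=2$ this is a semidefinite program of polynomial size. For $r=s$ it involves all $\binom ps$ submatrices.

**Proposition 1.** *Assume (C1) and $cn\le p\le n^C$. Both $\Gamma^{(s)}$ and $\Gamma^{(2)}$ lie in $\Theta(a,b)$, and*
$$\mathcal R_s(\Gamma^{(s)})\le C\sqrt{s\log p/n},\qquad \mathcal R_s(\Gamma^{(2)})\le C\min\big(1,s\sqrt{\log p/n}\big).$$
*At every weakly sparse $\Sigma\in\Theta(a,b)$, both satisfy $p^{-1}\mathbb E\|\Gamma^{(r)}-\Sigma\|_F^2\to0$.*

Thus full regularization is available if we give up either polynomial time or (2).

### 2.4 Computation

A polynomial-time procedure is a randomized algorithm that reads binary digits of its real inputs and stops after $n^{O(1)}$ steps. It may use advice of polynomial length, so the model is equivalent to polynomial-size circuits. Our reductions use advice only to store deterministic parameters and matrices.

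In the planted clique problem, the null law is the Erdős–Rényi graph on $m$ vertices with edge probability $1/2$. The alternative adds a clique on a uniformly chosen set of $\kappa$ vertices.

**(C3)** For every $\beta<1/2$, every sequence $\kappa\le m^\beta$ and every polynomial-time test, the sum of the two error probabilities has positive lower limit as $m\to\infty$.

Condition (C3) is a conjecture. All our lower bounds depend on it, and none of our upper bounds do.

## 3 Theoretical properties

### 3.1 A general theory

A **word** is a matrix
$$\omega=A_0SA_1S\cdots SA_d,$$
where $d\ge0$ is fixed and $A_0,\dots,A_d$ are deterministic $p\times p$ matrices of bounded spectral norm. The first theorem concerns Gaussian data with an unrestricted diagonal.

**Theorem 1.** *Assume (C2) and (C3). Let $\Sigma$ be covariance matrices with eigenvalues bounded away from zero and infinity. Let $F=F(Z)$ be a polynomial-time $p\times p$ matrix statistic with bounded entries. Suppose that, for some integers $s\ge2$ and constants $c>0$ and $\nu\in(0,1/2]$,*

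$$\sup_{\|\Sigma'-\Sigma\|\le c}\mathbb E_{\Sigma'}\|F\|_{(s)}\le Cn^{-\nu}\min(1,s/\sqrt n),\tag{3}$$

*where the rows of $Z$ are independent $N_p(0,\Sigma')$ under $\mathbb E_{\Sigma'}$. Then every word satisfies*

$$p^{-1}\,\mathbb E_\Sigma\langle F,\ \omega-\mathbb E_\Sigma\omega\rangle=O(n^{-\nu/2}).$$

**Corollary 1.** *If in addition $\Sigma,A_0,\dots,A_d$ are weakly sparse, then $\mathbb E_\Sigma\langle F,\omega\rangle=o(p)$.*

**Remark 1.** Some restriction is needed to remove the centering. Let $F$ be $n^{-1/2}$ times a fixed typical symmetric sign matrix. Under (C1) it satisfies (3). It is also a word with $d=0$, and $\langle F,F\rangle\asymp p$.

We now apply Theorem 1 to $F=\Gamma-R$.

**Theorem 2.** *Assume (C1)–(C3). Let $\Gamma$ be an accurate polynomial-time estimator, and let $\Sigma$ be interior. Suppose that $\Gamma$ is rank-based, or that the true margins are standard normal.*

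*(i) (Frobenius risk.) We have $p^{-1}\mathbb E\|R-\Sigma\|_F^2\to\gamma$ and*
$$\mathbb E\|\Gamma-\Sigma\|_F^2=\mathbb E\|R-\Sigma\|_F^2+\mathbb E\|\Gamma-R\|_F^2+o(p).$$

*(ii) (Convex spectral criteria.) Suppose that $\Sigma$ is weakly sparse. Let $A$ and $B=B^\top$ be deterministic and weakly sparse, and let $\varphi:\mathbb R\to\mathbb R$ be convex and Lipschitz. Then*
$$\mathbb E\operatorname{tr}\varphi(A\Gamma A^\top+B)\ \ge\ \mathbb E\operatorname{tr}\varphi(ARA^\top+B)-o(p).$$

By (i), any departure from $R$ adds its full squared size to the risk, so the best estimator is asymptotically unique. With $A=I$ and $B=-\Sigma$, part (ii) covers losses such as the nuclear norm. With $A=I$ and $B=0$, it says that the spectrum of $\Gamma$ is at least as dispersed as that of $R$.

**Remark 2.** Proposition 1 shows that both hypotheses on $\Gamma$ are needed. At weakly sparse parameters, the accurate estimator $\Gamma^{(s)}$ reduces the limiting risk from $\gamma$ to zero. So does the polynomial-time estimator $\Gamma^{(2)}$, which satisfies (2) with $C\sqrt{\log p}$ in place of $n^{-\nu}$.

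### 3.2 Positive definite correlation matrix

Put $w=(b-1)/(b-a)$. For $\gamma<1$ define

$$\epsilon_*(\gamma,a,b)=\max_{0\le u<a}\ u\left\{1-\gamma\left(\frac{wa}{a-u}+\frac{(1-w)b}{b-u}\right)\right\},\tag{4}$$

and set $\epsilon_*=0$ for $1\le\gamma\le\infty$.

**Theorem 3.** *Assume (C1), $p/n\to\gamma\in(0,\infty]$ and $p\le n^C$. Fix $\epsilon\in(0,a]$.*

*(i) If $\epsilon<\epsilon_*$, there is a polynomial-time rank-based estimator with $\Gamma\succeq\epsilon I$ and $\mathcal R_s(\Gamma)\le C\sqrt{s\log p/n}$.*

*(ii) If $\epsilon>\epsilon_*$ and (C3) holds, every polynomial-time estimator with $\Gamma\succeq\epsilon I$ satisfies*
$$\mathcal R_s(\Gamma)\ge n^{-o(1)}\min(1,s/\sqrt n).$$

The bound in (ii) is attained by $\Gamma^{(2)}$ up to a factor $n^{o(1)}$. For $s\le\sqrt n$ it is also attained by the projection of Fan, Xue & Zou (2016), whose entrywise error has order $\sqrt{\log p/n}$. Without the time restriction, $\Gamma^{(s)}$ achieves $\sqrt{s\log p/n}$ for every $\epsilon\le a$. Hence when $p\ge n$ and $s\le\sqrt n$, any fixed positive floor costs polynomial-time methods a factor $s^{1/2-o(1)}$, although the true matrix satisfies it.

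### 3.3 Prediction intervals

Split $x=(z,y)$ into $p_0$ predictors and $q_0$ responses, and split $f=(g,h)$ accordingly. For positive definite $\Gamma$, let
$$\hat\mu=\Gamma_{yz}\Gamma_{zz}^{-1}\hat g(z),\qquad \hat\sigma_j^2=(\Gamma_{yy}-\Gamma_{yz}\Gamma_{zz}^{-1}\Gamma_{zy})_{jj}.$$
Here $\hat g$ is any estimate of $g$ from the sample. Let $\hat h_j^{-1}(u)$ be the empirical quantile of the $j$th response at level $\Phi(u)$. With $c_\tau=\Phi^{-1}(1-\tau/2)$, the plug-in interval of nominal level $1-\tau$ is
$$\hat I_j(z)=\big[\hat h_j^{-1}(\hat\mu_j-c_\tau\hat\sigma_j),\ \hat h_j^{-1}(\hat\mu_j+c_\tau\hat\sigma_j)\big].$$
This is the interval of Fan, Xue & Zou (2016), written with the conditional standard deviation as its scale.

**Theorem 4.** *Under the conditions of Theorem 2, suppose that $\Gamma$ is positive definite, $\Sigma$ is weakly sparse, and $p_0/n\to\gamma_0\in(0,\gamma)$. For an independent new observation $(z,y)$,*
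$$\limsup_{n\to\infty}\frac1{q_0}\sum_{j=1}^{q_0}\Pr\{y_j\in\hat I_j(z)\}\ \le\ 2\Phi\Big(c_\tau\sqrt{(1-\gamma_0)_+}\Big)-1.$$

**Remark 3.** The cause is that $\hat\sigma_j^2$ is too small on average. The Schur complement is Lipschitz on $\Theta(a,b)$ in Frobenius norm, so the plug-in variances of $\Gamma^{(s)}$ and $\Gamma^{(2)}$ are consistent on average at the same parameters. Our results concern one matrix that must be accurate on all small submodels. They do not restrict methods designed for a single regression, such as that of Cai & Zhang (2018), or intervals that are calibrated separately.

## 4 Numerical values

Table 1 evaluates the formulas in Theorems 3 and 4. It involves no simulation. For example, when $p=n/2$ and all true eigenvalues lie in $[0.5,1.5]$, the largest floor compatible with accuracy in polynomial time is about $0.059$.

**Table 1:** Eigenvalue thresholds and coverage ceilings.

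| Ratio $\gamma$ or $\gamma_0$ | 0.1 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|
| $\epsilon_*(\gamma,0.5,1.5)$ | 0.275 | 0.159 | 0.059 | 0.013 | 0 |
| Coverage ceiling at nominal 95% | 0.94 | 0.91 | 0.83 | 0.67 | 0 |

## Appendix A: Reduction from planted clique

Fix $d\ge1$ and $\delta\in(0,1/4)$. Let $\mathcal V_n$ be the set of $\theta=(\eta,v_0,\dots,v_d)$ with $v_i\in\{0,1\}^p$ and

$$n^{-1/2-2\delta}\le\eta\le n^{-1/2},\qquad n^{1/2-2\delta}\le k_i:=\|v_i\|^2\le n^{1/2}.\tag{5}$$

Consider an array $\mathbf G=(G_i^-,G_i^+)_{i=1}^d$ of $n\times p$ matrices. Under $P_0$ its entries are independent standard normals. Under $P_\theta$,
$$G_i^-=N_i^-+\sqrt\eta\,U_iv_{i-1}^\top,\qquad G_i^+=N_i^++\sqrt\eta\,U_iv_i^\top,$$
where all entries of the matrices $N_i^\pm$ and the vectors $U_i\in\mathbb R^n$ are independent standard normals. Thus the $i$th spike links $v_{i-1}$ to $v_i$. Each $P_\theta$ is a Gaussian law.

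**Lemma 2.** *Assume (C2) and (C3). If a polynomial-time test rejects with probability $o(1)$ under $P_0$, then*
$$\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal V_n}P_\theta(\text{the test accepts})>0.$$

*Proof.* Put $M=\lceil n^{1+\delta}\rceil$, $m=2M$ and $\kappa=\lfloor\sqrt n\rfloor\le m^{1/(2+2\delta)}$. From a graph on $m$ vertices, take the adjacency submatrix whose rows are the first $M$ vertices and whose columns are $d+1$ disjoint groups of $p$ other vertices.

Under the alternative, let $k$ be the number of clique vertices among the rows, and let $v_i$ indicate those in column group $i$. Put $\mu=1/\log n$ and $\eta=\mu^2k/M$. The counts $k$ and $k_i$ are hypergeometric, with means of order $n^{1/2}$ and $n^{1/2-\delta}$. Hence (5) holds with probability tending to one.

Let $\phi_\mu$ be the $N(\mu,1)$ density and $E=\{u:|u-\mu/2|\le(\log2)/\mu\}$. Replace ones and zeros by independent draws from, respectively,
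$$\phi_0+(\phi_\mu-\phi_0)1_E\qquad\text{and}\qquad\phi_0-(\phi_\mu-\phi_0)1_E.$$
Both functions integrate to one by the symmetry of $E$. Both lie between $0$ and $2\phi_0$, so they can be sampled by rejection. Their average is $\phi_0$, and the first is within $e^{-c\log^2n}$ of $\phi_\mu$ in total variation. Under the null we therefore obtain a standard Gaussian matrix. Under the alternative we obtain, up to total variation $o(1)$, a standard Gaussian matrix with $\mu$ added on the planted rectangle.

Multiply on the left by an independent Haar orthogonal matrix, and keep the first $dn$ rows. The noise remains standard Gaussian and is independent of the rotation. The indicator of the planted rows becomes $\sqrt k$ times a uniform unit vector $\xi\in\mathbb R^M$. The first $dn$ coordinates of $\sqrt M\xi$ are within $O(n/M)$ of $N(0,I_{dn})$ in total variation (Diaconis & Freedman 1987).

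Split the retained rows into $d$ blocks of size $n$. Let $G_i^-$ and $G_i^+$ be the parts of block $i$ in column groups $i-1$ and $i$. The array has law $P_0$ under the null. Under the alternative it is within $o(1)$ of a mixture of laws $P_\theta$ with $\theta\in\mathcal V_n$. A test violating the lemma would therefore violate (C3). $\square$

*Finite precision.* Here and in Appendix B, Gaussian sampling, orthogonalization and matrix arithmetic are carried out to polynomially many digits; compare Ma & Wu (2015). The entries passed to $F$ have bounded marginal densities, and $F$ reads polynomially many digits. With enough working precision, the digits read in all calls agree with those in the exact construction, except with probability $o(1)$.

## Appendix B: Technical Proofs

We use three standard facts about a standard Gaussian array $G$; see Janson (1997, Chapters 3 and 4). For a homogeneous polynomial $Q$ of degree $k$, let $:\!Q\!:$ denote its projection on the Hermite polynomials of total degree $k$.

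- **(G1)** A monomial is the sum, over all partial pairings of its factors, of the product of the covariances of the pairs times the projection $:\!\cdot\!:$ of the product of the unpaired factors. If $Q$ has coefficient tensor $T$, then $\mathbb E(:\!Q\!:)^2\le k!\,\|T\|_F^2$.
- **(G2)** For a polynomial $P$, we have $\mathbb E[Q(\nabla)P(G)]=\mathbb E[P(G):\!Q(G)\!:]$.
- **(G3)** Suppose that two standard Gaussian arrays are jointly Gaussian, with cross-covariance of spectral norm at most $t$. Conditional expectation maps Hermite degree $k$ in one to Hermite degree $k$ in the other, with $L^2$ operator norm at most $t^k$.

We also use the inequality of Carbery & Wright (2001). A nonzero polynomial $P$ of degree at most $D$ in a Gaussian vector satisfies

$$\Pr\{|P|\le u(\mathbb EP^2)^{1/2}\}\le CDu^{1/D}\qquad(u>0).\tag{6}$$

### Proof of Theorem 1

Write $Z=G\Sigma^{1/2}$ and $W=G^\top G/n$, and regard $F$ as a function of $G$. After absorbing $\Sigma^{1/2}$ into the coefficients and rescaling, we may assume that $\omega=A_0WA_1\cdots WA_d$ with $\|A_i\|\le1$. The case $d=0$ is trivial. Steps 1–4 prove that, for every such word with $d\ge1$,

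$$|\mathbb E\langle F,:\!\omega\!:\rangle|\le Cn^{1-\nu/2}.\tag{7}$$

Step 5 removes the projection.

**Step 1: embedding the chain.** Put $\delta=\nu/(12d+4)$, and fix an integer $D\ge\max(2d,3/\delta)$. Let $B_1=A_0^\top$, and let $B_i=I$ for $2\le i\le d$. Take an array $\mathbf G$ as in Appendix A. Independently, draw uniform signed permutation matrices $O_0,\dots,O_d$ and a standard Gaussian $n\times p$ matrix $N$. For $x\in\{0,\dots,D\}^d$, set $t_i=n^{-\delta}\sqrt{x_i}$ and

$$G_x=\sum_{i=1}^dt_i\big(G_i^-O_{i-1}^\top B_i^\top+G_i^+O_i^\top A_i^\top\big)+N\Big\{I-\sum_{i=1}^dt_i^2(B_iB_i^\top+A_iA_i^\top)\Big\}^{1/2}.$$

Condition on the permutations. Under $P_0$, the matrix $G_x$ is standard Gaussian, and its cross-covariance with $\mathbf G$ has norm at most $\sqrt{2dD}\,n^{-\delta}$. Under $P_\theta$, its rows are independent $N(0,I+\Delta_x)$, where

$$\Delta_x=n^{-2\delta}\eta\sum_{i=1}^dx_iu_iu_i^\top,\qquad u_i=B_iw_{i-1}+A_iw_i,\qquad w_i=O_iv_i.\tag{8}$$

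By (5), $\|\Delta_x\|\le4dDn^{-2\delta}$. So (3) applies to the data $G_x\Sigma^{1/2}$ for large $n$.

**Step 2: hardness forces a polynomial approximation.** Average $F$ over its internal randomness, and let $F^{\le D}$ be the entrywise projection of this average on Hermite degrees at most $D$. Define
$$\mathcal F_x(\mathbf G)=\mathbb E[O_0^\top F(G_x)O_d\mid\mathbf G],\qquad \mathcal P_x(\mathbf G)=\mathbb E[O_0^\top F^{\le D}(G_x)O_d\mid\mathbf G].$$
The second matrix is a polynomial of degree at most $D$ in $\mathbf G$. By (G3) and Jensen's inequality,

$$\mathbb E_0\|\mathcal F_x-\mathcal P_x\|_F^2\le Cp^2(2dDn^{-2\delta})^{D+1}=O(n^{-4}).\tag{9}$$

Both matrices can be estimated from $\mathbf G$ by simulation. For $\mathcal F_x$, we run the algorithm for $F$. For $\mathcal P_x$, we use
$$F^{\le D}(G_x)=\mathbb E\Big[F(G')\sum_{|\mathbf j|\le D}H_{\mathbf j}(G')H_{\mathbf j}(G_x)\ \Big|\ G_x\Big],$$
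where $G'$ is an independent standard Gaussian matrix and the $H_{\mathbf j}$ are the orthonormal Hermite polynomials. The sum has polynomially many terms. The simulated variables have polynomially bounded second moments, uniformly under $P_0$ and all $P_\theta$. By Chebyshev's inequality, polynomially many draws estimate every $\mathcal F_x-\mathcal P_x$ within $1/n$ in Frobenius norm, with probability $1-o(1)$.

Consider the test that rejects if one of these estimates has Frobenius norm above $2/n$. Its rejection probability under $P_0$ is $o(1)$ by (9). Lemma 2 gives $c_1>0$ and, for all large $n$, some $\theta\in\mathcal V_n$ such that

$$P_\theta\Big(\max_x\|\mathcal F_x-\mathcal P_x\|_F\le3/n\Big)\ge c_1.\tag{10}$$

We fix this $\theta$.

**Step 3: the polynomial has a small mean.** The vectors $w_0,w_d$ have entries in $\{0,\pm1\}$ and at most $\sqrt n$ nonzero entries. Splitting their supports into pieces of size at most $\lfloor s/2\rfloor$ gives
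$$|w_0^\top Fw_d|\le C\sqrt n\,(1+\sqrt n/s)\,\|F\|_{(s)}.$$
Applying (3) conditionally on the permutations, we obtain
$$\mathbb E_\theta|v_0^\top\mathcal F_xv_d|\le\mathbb E_\theta|w_0^\top F(G_x)w_d|\le Cn^{1/2-\nu}.$$
By Markov's inequality and (10), $|v_0^\top\mathcal P_xv_d|\le Cn^{1/2-\nu}$ with probability at least $c_1/2$. Since $P_\theta$ is Gaussian, (6) bounds the $L^2$ norm of this polynomial by $Cn^{1/2-\nu}$. Therefore

$$\Psi(x):=\mathbb E_\theta[w_0^\top F^{\le D}(G_x)w_d]\quad\text{satisfies}\quad|\Psi(x)|\le Cn^{1/2-\nu}\ \text{ on }\{0,\dots,D\}^d.\tag{11}$$

**Step 4: extracting one coefficient.** Let $\nabla_j$ be the gradient in the $j$th row of $G$, and put $L_i=\sum_{j=1}^n(u_i^\top\nabla_j)^2$. By (8), for a polynomial $P$,
$$\mathbb E_\theta[P(G_x)\mid O_0,\dots,O_d]=\mathbb E_G\Big[\exp\Big(\tfrac12n^{-2\delta}\eta\sum_ix_iL_i\Big)P(G)\Big].$$
Here $G$ is standard Gaussian, and the exponential series terminates. Hence $\Psi$ is a polynomial in $x$ of degree at most $D$. By (11) and Lagrange interpolation on a fixed grid, all its coefficients are $O(n^{1/2-\nu})$.

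Since $D\ge2d$, (G2) shows that the coefficient of $x_1\cdots x_d$ is
$$\big(\tfrac12n^{1-2\delta}\eta\big)^d\ \mathbb E\Big[w_0^\top F(G)w_d\ :\!\prod_{i=1}^du_i^\top Wu_i\!:\Big],$$
with $G$ independent of $w_0,\dots,w_d$. Each factor $u_i^\top Wu_i$ consists of two square terms and the cross term $2w_{i-1}^\top B_i^\top WA_iw_i$.

Change the signs of $w_0,\dots,w_{i-1}$ simultaneously. This preserves their law. It changes the signs of $w_0^\top Fw_d$ and of the $i$th cross term, and it leaves all other terms unchanged. Thus only the product of all $d$ cross terms contributes. The $w_i$ are independent, with $\mathbb Ew_iw_i^\top=(k_i/p)I$. The coefficient therefore equals
$$(n^{1-2\delta}\eta)^d\ \prod_{i=0}^d\frac{k_i}{p}\ \cdot\ \mathbb E\langle F,\ :\!A_0WA_1\cdots WA_d\!:\rangle.$$
By (5) and (C2), the factor before the expectation is at least $cn^{-1/2-(6d+2)\delta}=cn^{-1/2-\nu/2}$. This proves (7).

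**Step 5: general words.** We claim that

$$\omega=\mathbb E\omega+\sum_\pi c_\pi:\!\omega_\pi\!:+\ \mathcal E,\qquad\mathbb E\|\mathcal E\|_F^2\le C/n.\tag{12}$$

The sum has boundedly many terms, $|c_\pi|\le C$, and each $\omega_\pi$ is a word with between $1$ and $d$ factors $W$.

Draw $A_0G^\top GA_1\cdots G^\top GA_d$ as an arc containing $2d$ segments, one for each Gaussian factor. Each segment has a row end and a column end. Pairing two factors in (G1) deletes their segments, joins their row ends, and joins their column ends. This increases the number of connected components by at most one. After $r$ pairings there is one arc and there are at most $r$ circles.

Call a circle empty if it contains no Gaussian factor. An empty circle contributes either $n$ or the trace of a product of the $A_i$ and their transposes. In both cases the factor is $O(n)$. Put $e=d-r$.

If all circles are empty, the term is $O(n^{-d+r+e})=O(1)$ times a projected word with $e$ factors $W$. The terms with $e=0$ add up to $\mathbb E\omega$.

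Otherwise at most $r-1$ circles are empty. The $2e$ remaining Gaussian factors and the two output indices have $4e+2$ ends in all, joined by $2e+1$ strands. Each strand carries $I_n$ or a product of the $A_i$ and their transposes, and so has Frobenius norm $O(\sqrt n)$. The coefficient tensor is the tensor product of these strand matrices. By (G1), the root mean square Frobenius norm of the term is at most
$$Cn^{-d}\,n^{r-1}\,n^{(2e+1)/2}=Cn^{-1/2}.$$
This proves (12).

Finally, $\mathbb E\|F\|_F^2\le Cp^2\,\mathbb E\|F\|_{\max}\le Cp^2n^{-\nu}$. Apply (7) to each $\omega_\pi$ and the Cauchy–Schwarz inequality to $\mathcal E$. This completes the proof of Theorem 1. $\square$

### Proof of Corollary 1

Return to the original coefficients. In the fully paired terms of Step 5, the factors $\Sigma^{1/2}$ meet in adjacent pairs. So $\mathbb E\omega$ is a linear combination, with boundedly many bounded coefficients, of products of $\Sigma$, the $A_i$ and their transposes. Hence $\|\mathbb E\omega\|_{\ell_1}\le n^{o(1)}$, and
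$$|\langle\mathbb EF,\mathbb E\omega\rangle|\le p\,\|\mathbb EF\|_{\max}\|\mathbb E\omega\|_{\ell_1}\le pn^{-\nu+o(1)}.\qquad\square$$

### Proof of Lemma 1

Let $R^\circ$ be the sample correlation matrix of $Z$. We use two results of Zhao (2026, Theorem 2.1 and Section 3.1). First, with probability at least $1-Ce^{-t}$,
$$\|R-R^\circ\|_{\max}\le C(\log p+t+\log\log n)/n.$$
Second, $\|\tilde Z_j-Z_j\|$ is a $1$-Lipschitz function of the $j$th column $Z_j$, with mean square at most $CL$, where $L=\log\log n$. By Gaussian concentration its fourth moment is at most $CL^2$.

Gaussian covariance concentration and a union bound give $\|R^\circ-\Sigma\|_{(r)}\le C\sqrt{r\log p/n}$ with probability $1-O(p^{-6})$. Since $\|R-R^\circ\|_{(r)}\le r\|R-R^\circ\|_{\max}$, the probability bound in (i) follows. The risk bound follows because the loss is at most $2s$.

Under (C2), the following also hold with probability $1-O(p^{-6})$: $\|S\|\le C$, the latent sample mean has length at most $C$, and all latent sample variances are within $C\sqrt{\log p/n}$ of one. On this event $\|R^\circ-S\|_F\le C\sqrt{\log p}$, and Zhao's bound gives $\|R-R^\circ\|_F\le C\log n$. The complementary event contributes $o(1)$ by the Cauchy–Schwarz inequality. This proves the first bound in (ii).

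For the second, let $e_j$ be the $j$th column of $\tilde Z-Z^\circ$, which is the centered version of $\tilde Z_j-Z_j$. Put $M_j=e_je_j^\top$. The coordinates of $e_j$ are exchangeable and sum to zero, so $\mathbb EM_j$ is a multiple of $I-\mathbf 1\mathbf 1^\top/n$. Consequently $\|\mathbb EM_j\|_F^2\le CL^2/n$. By (G3),
$$\mathbb E\langle M_j,M_l\rangle\le CL^2(1/n+|\Sigma_{jl}|).$$
Now use $\|\tilde Z-Z^\circ\|^4\le\sum_{j,l}\langle M_j,M_l\rangle$ and $\sum_{j,l}|\Sigma_{jl}|\le bp^{3/2}$. $\square$

### Proof of Proposition 1

With probability $1-O(p^{-2})$, the matrix $\Sigma$ is feasible. In that case $\|\Gamma^{(r)}-\Sigma\|_{(r)}\le2\lambda_r$ and $\|\Gamma^{(r)}\|_{\ell_1}\le\|\Sigma\|_{\ell_1}$. It follows that $\|\Gamma^{(r)}-\Sigma\|_F^2\le4p\lambda_r\|\Sigma\|_{\ell_1}$. In all cases $\|\Gamma^{(r)}-\Sigma\|\le b$. For $r=2$, use also $\|M\|_{(s)}\le s\|M\|_{(2)}$. $\square$

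### Proof of Theorem 2

The law of the ranks does not depend on $f$, so we may assume that the data are $Z$. Since $\Sigma$ is interior, every covariance matrix in a small fixed spectral neighborhood of $\Sigma$ has its correlation matrix in $\Theta(a,b)$. The corresponding Gaussian law is transnormal. Both $\Gamma$ and $R$ are accurate, so $F=\Gamma-R$ satisfies (3) for some $\nu\in(0,1/2]$.

(i) Theorem 1 with $\omega=S$ gives $\mathbb E\langle F,S-\Sigma\rangle=o(p)$. By Lemma 1(ii),
$$|\mathbb E\langle F,R-S\rangle|\le Cpn^{-\nu/2}\log n=o(p).$$
Hence $\mathbb E\langle\Gamma-R,R-\Sigma\rangle=o(p)$, which is the stated identity. The limit $\gamma$ follows from Lemma 1(ii) and $\mathbb E\|S-\Sigma\|_F^2=(p^2+\operatorname{tr}\Sigma^2)/n$.

(ii) Every word has $\mathbb E\|\omega\|_F^2=O(p)$. Corollary 1 and Lemma 1(ii) therefore give

$$\mathbb E\langle\Gamma-S,\omega\rangle=o(p)\quad\text{for every word with weakly sparse coefficients.}\tag{13}$$

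By mollification we may assume that $\varphi$ is continuously differentiable. Put $H=ASA^\top+B$, and choose $M$ with $\Pr(\|H\|>M)\le e^{-cn}$. Given $\zeta>0$, take a Bernstein polynomial $q$ with $|q-\varphi'|\le\zeta$ on $[-M,M]$. Its values on that interval lie in $[\varphi'(-M),\varphi'(M)]$, where the convex conjugate $\varphi^*$ is $M$-Lipschitz. Thus
$$uq(u)-\varphi^*(q(u))\ge\varphi(u)-2M\zeta\qquad(|u|\le M).$$

For symmetric matrices, the trace inequality of von Neumann gives $\langle X,Y\rangle\le\operatorname{tr}\varphi(X)+\operatorname{tr}\varphi^*(Y)$. Take $X=A\Gamma A^\top+B$ and $Y=q(H)$. On the event $\|H\|\le M$,
$$\operatorname{tr}\varphi(X)\ge\operatorname{tr}\varphi(H)-2M\zeta p+\langle\Gamma-S,\ A^\top q(H)A\rangle.$$
All terms have polynomially bounded second moments, so the complementary event is negligible. The last term has mean $o(p)$ by (13).

By the Hoffman–Wielandt inequality and Lemma 1(ii), replacing $S$ by $R$ in $\mathbb E\operatorname{tr}\varphi(H)$ changes it by $O(\sqrt p\log n)$. Let $n\to\infty$ and then $\zeta\to0$. $\square$

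### Proof of Theorem 3

(i) Here $\gamma<1$. Let $u$ attain the maximum in (4), and write $\epsilon_*=u(1-T_*)$, where $T_*<1$. The matrix $Z^{\circ\top}Z^\circ$ is Wishart with $n-1$ degrees of freedom. Gordon's comparison inequality, in the form given by Thrampoulidis, Oymak & Hassibi (2015), yields
$$\Pr\{\sigma_{\min}(Z^\circ)<t\}\le2\Pr\Big\{\min_{\|v\|=1}\big(\|\xi\|\,\|\Sigma^{1/2}v\|+\chi^\top\Sigma^{1/2}v\big)\le t\Big\},$$
with independent $\xi\sim N(0,I_{n-1})$ and $\chi\sim N(0,I_p)$.

Put $T=\chi^\top\Sigma(\Sigma-uI)^{-1}\chi/n$. The function $t\mapsto t/(t-u)$ is convex on $[a,b]$, and the eigenvalues of $\Sigma$ average to one. Hence $\mathbb ET\le T_*+o(1)$. For small fixed $\zeta>0$, we have $T\le T_*+\zeta<1$ and $\|\xi\|\ge(1-\zeta)\sqrt n$ with probability at least $1-e^{-cn}$.

Write $\rho=\|\Sigma^{1/2}v\|$. The Cauchy–Schwarz inequality gives
$$|\chi^\top\Sigma^{1/2}v|\le\sqrt{nT(\rho^2-u)},\qquad\rho-\sqrt{T(\rho^2-u)}\ge\sqrt{u(1-T)}.$$
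So the minimum above is at least $\sqrt n\{\sqrt{u(1-T_*-\zeta)}-\zeta\sqrt b\}$ on this event.

By Lemma 1(ii), $\|\tilde Z-Z^\circ\|\le\zeta\sqrt n$ except with probability $O(n^{-1/2}(\log\log n)^2)$. For small $\zeta$, it follows that $\lambda_{\min}(R)\ge(\epsilon+\epsilon_*)/2$ outside an event of this order of probability. Output $R$ if $R\succeq\epsilon I$, and output $I$ otherwise. The additional risk is $O(n^{-1/2}(\log\log n)^2)$, which is negligible because $s\ge n^\alpha$.

(ii) If the bound fails, $\Gamma$ is accurate along a subsequence. If $\gamma=\infty$, we first construct an estimator in dimension $n$. Append $p-n$ independent Gaussian columns to the data, apply $\Gamma$, and keep the leading block. This preserves accuracy, polynomial time and the floor. So we may assume that $\gamma<\infty$.

Let $\Sigma$ be interior and weakly sparse, and suppose that the spectral distribution of $S$ converges almost surely to a law $\mu$. Theorem 2(ii) with $\varphi(t)=(\epsilon-t)_+$, $A=I$ and $B=0$, together with Lemma 1(ii), gives

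$$\mu([0,\epsilon))=0.\tag{14}$$

If $\gamma\ge1$, take $\Sigma=I$. The Marchenko–Pastur law then charges every neighborhood of zero, contradicting (14).

Let $\gamma<1$. A maximizer in (4) satisfies $u\le a(1-\gamma w)$, so $\epsilon_*$ is continuous in $(a,b)$. Choose rational $a<a'<1<b'<b$ with $\epsilon_*(\gamma,a',b')<\epsilon$. Let $\pi$ be the law on $\{a',b'\}$ with mean one. Its weights are rational, so the Schur–Horn theorem provides a correlation matrix of fixed size with spectral distribution $\pi$. Let $\Sigma$ consist of diagonal copies of this matrix, padded by an identity block of bounded size.

By Silverstein (1995), the limit $\mu$ exists, and the Stieltjes transform $m$ of $(1-\gamma)\delta_0+\gamma\mu$ satisfies
$$\lambda=-\frac1{m(\lambda)}+\gamma\int\frac{t\,d\pi(t)}{1+tm(\lambda)}\qquad(\operatorname{Im}\lambda>0).$$
Under (14), $m$ extends continuously, with real values, to $(0,\epsilon)$. The equation persists there, so $m$ never equals $-1/a'$. Because of the atom at zero, $m(\lambda)\to-\infty$ as $\lambda\downarrow0$. Hence $u=-1/m(\lambda)$ lies in $(0,a')$ for all $\lambda\in(0,\epsilon)$, and
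$$\lambda=u\Big\{1-\gamma\int\frac{t\,d\pi(t)}{t-u}\Big\}\le\epsilon_*(\gamma,a',b').$$
Letting $\lambda\uparrow\epsilon$ gives a contradiction. $\square$

### Proof of Theorem 4

Write the $j$th latent response column as $Z_z\beta_j+\sigma_j\xi_j$, where $\xi_j\sim N(0,I_n)$ is independent of the latent predictor matrix $Z_z$. We have $\sigma_j^2\ge a$ and $\|\beta_j\|^2\le1/a$. Put $K=Z_zZ_z^\top/n$, and choose $M$ with $\Pr(\|K\|>M)\le e^{-cn}$.

For a fixed integer $r\ge1$, define the polynomial $q$ by $1-tq(t)=(1-t/M)^r$. Let
$$V=\begin{pmatrix}-q(S_{zz})S_{zy}\\ I_{q_0}\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\sigma_j^{-2}).$$
The matrix $V\Lambda V^\top$ is a linear combination of words with bounded diagonal coefficients. Each $\hat\sigma_j^2$ is the minimum of the corresponding quadratic form in $\Gamma$ over all regression coefficients. Hence, by (13),
$$\mathbb E\sum_j\hat\sigma_j^2/\sigma_j^2\le\mathbb E\langle\Gamma,V\Lambda V^\top\rangle=\mathbb E\langle S,V\Lambda V^\top\rangle+o(p).$$

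The $j$th summand in the last inner product is $\|(I-K/M)^r(Z_z\beta_j+\sigma_j\xi_j)\|^2/(n\sigma_j^2)$. When $\|K\|\le M$, its conditional mean given $Z_z$ is at most
$$\frac{M}{2ra^2}+\frac1n\operatorname{tr}(I-K/M)^{2r}.$$
The complementary event is negligible. Moreover $K\succeq aNN^\top/n$, where $N=Z_z\Sigma_{zz}^{-1/2}$ is a standard Gaussian $n\times p_0$ matrix. The limiting spectral law of $NN^\top/n$ has mass $(1-\gamma_0)_+$ at zero. Since $q_0\asymp p$, letting $n\to\infty$ and then $r\to\infty$ gives

$$\limsup_{n\to\infty}\frac1{q_0}\sum_j\mathbb E\big[\hat\sigma_j^2/\sigma_j^2\big]\le(1-\gamma_0)_+.\tag{15}$$

Given the sample and the new $z$, the variable $h_j(y_j)$ is normal with variance $\sigma_j^2$. It lies in $[\hat\mu_j-c_\tau\hat\sigma_j,\ \hat\mu_j+c_\tau\hat\sigma_j]$ with conditional probability at most $2\Phi(c_\tau\hat\sigma_j/\sigma_j)-1$.

Let $D_j$ be the Kolmogorov distance between the empirical and true laws of the $j$th response. The interval $h_j(\hat I_j(z))$ differs from the preceding one by a set of standard normal measure at most $2(D_j+1/n)$. On $[-t,t]$, the conditional density of $h_j(y_j)$ is at most $a^{-1/2}e^{t^2/2}$ times the standard normal density. So the two coverage probabilities differ by at most
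$$2a^{-1/2}e^{t^2/2}(\mathbb ED_j+1/n)+2\Phi(-t).$$
As $\mathbb ED_j=O(n^{-1/2})$, this is $o(1)$ uniformly in $j$ when $t$ grows slowly.

Finally, $u\mapsto2\Phi(c_\tau\sqrt u)-1$ is continuous, increasing and concave. Jensen's inequality and (15) complete the proof of Theorem 4. $\square$
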